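# VARIATIONAL RELATION PROBLEMS UNDER AN APPROXIMATE KKM CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quantitative form of Balaj's inclusion theorem in which the generalized KKM condition is allowed to fail. Let $T$ have open fibers and $S$ closed fibers, and let their values be measurable for a finite measure $\mu$. Suppose that the simplices used in the KKM condition lie in a compact convex set of dimension at most $d$, and that at each point $x$ the condition fails on a subset of $T(x)^{d+1}$ of measure at most $\delta$. Then $\mu(T(\bar x)\setminus S(\bar x))\le\pi\sqrt{2d+4}\,\delta^{1/(d+1)}$ for some $\bar x$. The exponent is optimal. The case $\delta=0$, together with a compactness assumption, gives Balaj's theorem under weaker hypotheses. We apply the estimate to three types of variational relation problems. Another special case gives the lower bound $d^{-d/2}e^{-O(d)}$ for the constant in the overlap theorems of Bárány and Gromov in $\mathbf R^d$.

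*2020 Mathematics Subject Classification:* 49J53, 54H25, 52A35.

*Key words and phrases:* Variational relation problem, Generalized KKM mapping, Fixed point, Overlap theorem, Local lemma.

## 1. Introduction

Let $X$ be a nonempty convex set in a topological vector space and let $Y$, $Z$ be nonempty sets. Consider set-valued mappings $T:X\multimap Y$, $P:X\multimap Z$ and a relation $R(x,y,z)$ on $X\times Y\times Z$. Within the model proposed by Luc [1], Balaj [2] studied the following problems.

(VRP $1_a$) Find $\bar x\in X$ with $R(\bar x,y,z)$ for every pair $(y,z)\in T(\bar x)\times P(\bar x)$.

(VRP $1_b$) Find $\bar x\in X$ such that every $y\in T(\bar x)$ satisfies $R(\bar x,y,z)$ for at least one $z\in P(\bar x)$.

(VRP 2) Find a point $(\bar x,\bar z)$ of the graph of $P$ with $R(\bar x,y,\bar z)$ for every $y\in T(\bar x)$.

The *fibers* of a mapping $S:X\multimap Y$ are the sets $S^-(y)=\{x:y\in S(x)\}$. The mapping $S^-$ is *generalized KKM* if to any finite set $\{y_0,\dots,y_n\}\subseteq Y$ one can associate $x_0,\dots,x_n\in X$ so that

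$$\operatorname{co}\{x_i:i\in I\}\subseteq\bigcup_{i\in I}S^-(y_i)\tag{1}$$

for all nonempty $I\subseteq\{0,\dots,n\}$. Balaj's treatment of the three problems rests on the following result.

**Theorem A** ([2, Theorem 3.1]). *Let $T,S:X\multimap Y$ have nonempty values. Suppose that $T$ has open fibers, $S$ has closed fibers and $S^-$ is generalized KKM. Suppose also that $E=\{x:T(x)\cap S(x)\ne\emptyset\}$ is compact and that $X\setminus T^-(y')$ is compact for some $y'\in Y$. Then $T(\bar x)\subseteq S(\bar x)$ for some $\bar x\in X$.*

Other existence criteria use finite solvability [3], continuous images of simplices in place of convex hulls [4], a KKM condition relative to a set-valued mapping [5], or contractions [6]. As far as we know, these works do not estimate how much of the conclusion survives when the KKM condition is violated. That is the question addressed here. A classical model for such an estimate, concerning a fixed family of convex sets, is the fractional Helly theorem [7].

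Fix a finite measure $\mu$ on $Y$ for which the sets $T(x)\setminus S(x)$ are measurable. In Section 3 we define, for each $d\ge1$, a number $\delta_d$. It measures the $(d+1)$-tuples from $T(x)$ for which (1) fails at $x$, when the simplices are chosen as well as possible in a compact convex set of dimension at most $d$. Our main result, Theorem 3.2, shows that if $T$ has open fibers and $S$ has closed fibers, then

$$\delta_d^{1/(d+1)}\ \le\ \inf_{x\in X}\mu\big(T(x)\setminus S(x)\big)\ \le\ \pi\sqrt{2d+4}\ \delta_d^{1/(d+1)}.\tag{2}$$

Theorem A follows from the case in which (1) never fails. We do not determine the best factor on the right of (2). It lies between $e-o(1)$ and $O(\sqrt d)$.

The estimate has content even when $T(x)=Y$ and $S(x)=\emptyset$ for all $x$. It then says that some point of $\mathbf R^d$ belongs to a fixed proportion of the simplices spanned by a given distribution of points. This is Bárány's selection theorem [8]. Gromov [9] extended it to curved simplices and obtained the proportion $2d/((d+1)(d+1)!)$. See [10] for a short proof and [11] for recent Helly-type variants. The best lower bounds known to us [12, 13] refine Gromov's and are still of the form $d^{-d}e^{O(d)}$, while [14] gives the upper bound $(d+1)!/(d+1)^{d+1}$. We obtain the proportion

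$$c_d=\frac{1}{e\,(2\pi)^d\sqrt{(d+1)!}}=d^{-d/2}e^{-O(d)},\tag{3}$$

which is larger than those lower bounds for large $d$, though not for small $d$. We also allow the distribution to depend on the point, as the moving constraint $T$ requires.

Section 2 collects the tools, among them an economical triangulation of the cube. Section 3 contains the inclusion theorem and its consequences for (VRP $1_a$) and (VRP $1_b$). Problem (VRP 2) is treated in Section 4.

## 2. Preliminaries

Topological vector spaces are real and Hausdorff, $d$ is a positive integer, and $\Delta_d$ is the standard simplex with vertices $e_0,\dots,e_d$. Continuity and convergence of measures refer to the total variation norm. The distance between two products of probability measures is at most the sum of the distances between their factors.

For a measurable space $Y$ we write $\mathbf y=(y_0,\dots,y_d)\in Y^{d+1}$. We denote by $Y^{[d]}$ the set of formal convex combinations $\sum_{i=0}^d t_i[y_i]$, where $t\in\Delta_d$ and $[y]$ is the indicator function of $\{y\}$.

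**Definition 2.1.** A *$d$-witness* in $X$ is a pair $(K,g)$ consisting of a nonempty compact convex set $K\subseteq X$ of dimension at most $d$ and a map $g:Y^{[d]}\to K$ such that $g(\sum t_i[y_i])$ is continuous in $t$ and measurable in $\mathbf y$. We put

$$\Gamma(\mathbf y)=\Big\{g\Big(\sum_{i=0}^d t_i[y_i]\Big):t\in\Delta_d\Big\}.$$

Every measurable map $s:Y\to K$ defines an *affine* witness by $g(\sum t_i[y_i])=\sum t_is(y_i)$. In this case $\Gamma(\mathbf y)=\operatorname{co}\{s(y_0),\dots,s(y_d)\}$, as in (1).

We identify $K$, through an affine homeomorphism, with a subset of $[0,1]^d$. The sets $\Gamma(\mathbf y)$ are compact. Their distance to a fixed nonempty compact set is measurable in $\mathbf y$, since it is an infimum over a countable dense subset of $\Delta_d$.

**Lemma 2.1.** *Let $(K,g)$ be a $d$-witness. Suppose that $x_n\to x$ in $K$, $r_n\to0$, and that the probability measures $\Lambda_n$ on $Y^{d+1}$ converge to $\Lambda$. Then*

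$$\limsup_n\Lambda_n\{\mathbf y:\operatorname{dist}(x_n,\Gamma(\mathbf y))\le r_n\}\le\Lambda\{\mathbf y:x\in\Gamma(\mathbf y)\}.$$

*Proof.* For $r>0$, the sets on the left are eventually contained in $A_r=\{\mathbf y:\operatorname{dist}(x,\Gamma(\mathbf y))\le r\}$. So the upper limit is at most $\Lambda(A_r)$. As $r\downarrow0$, the sets $A_r$ decrease to the set on the right. ■

**Lemma 2.2.** *Let $M$ be a nonempty compact metric space, let $\mu$ be a finite measure on $Y$, and let $B:M\multimap Y$ have measurable values and open fibers. Then $\mu(B(\cdot))$ attains its minimum $\beta$. If $\beta>0$ and $\varepsilon>0$, there are probability measures $\nu_0,\dots,\nu_k$ on $Y$ and a continuous map $\varphi:M\to\Delta_k$ such that $\lambda_m=\sum_j\varphi_j(m)\nu_j$ satisfies*

$$\beta^{d+1}\lambda_m^{d+1}(A)\le\mu^{d+1}\big(A\cap B(m)^{d+1}\big)+\varepsilon\tag{4}$$

*for every $m\in M$ and every measurable $A\subseteq Y^{d+1}$.*

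*Proof.* If $m_n\to m$, each $y\in B(m)$ eventually belongs to $B(m_n)$. By dominated convergence, $\mu(B(m)\setminus B(m_n))\to0$. Hence $\mu(B(\cdot))$ is lower semicontinuous and attains its minimum.

Let $\eta=\varepsilon/((d+1)\beta^d)$. The same observation and compactness give points $m_0,\dots,m_k$ and an open cover $U_0,\dots,U_k$ of $M$ with $\mu(B(m_j)\setminus B(m))<\eta$ for $m\in U_j$. Let $\varphi$ be a subordinate partition of unity and let $\nu_j$ be the normalized restriction of $\mu$ to $B(m_j)$. Since $\mu(B(m_j))\ge\beta$,

$$\beta\lambda_m\le\mu\quad\text{and}\quad\beta\lambda_m(Y\setminus B(m))\le\eta.$$

Thus $(\beta\lambda_m)^{d+1}\le\mu^{d+1}$, and $(\beta\lambda_m)^{d+1}$ gives mass at most $(d+1)\eta\beta^d=\varepsilon$ to the complement of $B(m)^{d+1}$. This proves (4). ■

The next statement is the local lemma of Erdős and Lovász.

**Lemma 2.3** ([15, Corollary 5.1.2]). *Consider finitely many events, each mutually independent of all but at most $D-1$ of the others. If each has probability at most $1/(eD)$, then with positive probability none of them occurs.*

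We shall apply it to events indexed by the simplices of a triangulation, so we need few simplices at each vertex.

**Lemma 2.4.** *The cube $[0,1]^d$ has a triangulation with at most $\pi^d\sqrt{(d+1)!}/(d+1)$ simplices of dimension $d$.*

*Proof.* Let $V=\{0,1\}^d$. Choose independent random heights $h_v$, $v\in V$, with distribution function $F(u)=\exp(-e^{-u})$ and density $e^{-u}F(u)$. The upper faces of $\operatorname{co}\{(v,h_v):v\in V\}$ project onto a polyhedral subdivision of the cube.

Almost surely, no $d+2$ of the lifted points lie on the graph of an affine function, because this would impose a nontrivial linear relation on their heights. The subdivision is therefore almost surely a triangulation. Let $N$ be the number of its $d$-simplices.

For $A\subseteq V$ with $|A|=d+1$, let $J(A)$ be the absolute value of the determinant with rows $(1,v)$, $v\in A$. If $J(A)\neq0$, there is a unique $(u,\theta)\in\mathbf R\times\mathbf R^d$ such that

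$$h_v=u-\langle\theta,v\rangle\qquad(v\in A).$$

This linear change of variables has Jacobian $J(A)$. The set $A$ spans a simplex of the triangulation exactly when $h_v<u-\langle\theta,v\rangle$ for all $v\in V\setminus A$. Put

$$W(\theta)=\sum_{v\in V}e^{\langle\theta,v\rangle},\qquad p_\theta(v)=\frac{e^{\langle\theta,v\rangle}}{W(\theta)}.$$

The probability that $A$ spans a simplex is then

$$J(A)\int_{\mathbf R^d}\int_{\mathbf R}\Big(\prod_{v\in A}e^{-u+\langle\theta,v\rangle}\Big)\exp\big(-e^{-u}W(\theta)\big)\,du\,d\theta
=d!\,J(A)\int_{\mathbf R^d}\prod_{v\in A}p_\theta(v)\,d\theta.$$

Write $p_\theta^A=\prod_{v\in A}p_\theta(v)$. Summing over $A$ gives

$$\mathbb E N=d!\int_{\mathbf R^d}\sum_AJ(A)\,p_\theta^A\,d\theta.\tag{5}$$

Expanding $(\sum_vp_\theta(v))^{d+1}=1$ shows that $\sum_Ap_\theta^A\le1/(d+1)!$. Under $p_\theta$ the coordinates of $v$ are independent Bernoulli variables with means $q_i=e^{\theta_i}/(1+e^{\theta_i})$. The Cauchy–Binet formula, followed by taking a Schur complement, yields

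$$\sum_AJ(A)^2p_\theta^A=\det\Big(\sum_{v\in V}p_\theta(v)\,(1,v)^{\mathsf T}(1,v)\Big)=\det\operatorname{Cov}_{p_\theta}(v)=\prod_{i=1}^dq_i(1-q_i).$$

Apply the Cauchy–Schwarz inequality to the sum in (5), and use $dq_i=q_i(1-q_i)\,d\theta_i$. We get

$$\mathbb E N\le\frac{d!}{\sqrt{(d+1)!}}\Big(\int_0^1\frac{dq}{\sqrt{q(1-q)}}\Big)^d=\frac{\pi^d\sqrt{(d+1)!}}{d+1}.$$

Some choice of heights gives a triangulation with $N\le\mathbb EN$. ■

**Remark 2.1.** Triangulating by generic heights is standard [16]. The choice of $F$ comes from the familiar Gumbel-max identity, and the computation follows the pattern of mean value formulas for Poisson–Delaunay mosaics [17, Chapter 10]. The best earlier bound known to us is $O(0.816^d\,d!)$, due to Orden and Santos [18]. By Hadamard's inequality, a simplex in the cube has volume at most $(d+1)^{(d+1)/2}/(2^dd!)$. Hence Lemma 2.4 is optimal up to a factor $e^{O(d)}$.

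## 3. Approximate and Exact Solutions of Problems (VRP $1_a$) and (VRP $1_b$)

We begin with a fixed point form of the overlap theorem. The constant $c_d$ is given by (3).

**Theorem 3.1.** *Let $(K,g)$ be a $d$-witness and let $(\lambda_x)_{x\in K}$ be a continuous family of probability measures on $Y$. Then there exists $x\in K$ such that*

$$\lambda_x^{d+1}\{\mathbf y:x\in\Gamma(\mathbf y)\}\ge c_d.$$

*Proof.* Extend the family to $C=[0,1]^d$ by composing it with the nearest point retraction onto $K$.

The map $\psi:\mathbf R^d\to C$ with coordinates $\psi_i(x)=\operatorname{dist}(x_i,2\mathbf Z)$ sends each unit lattice cube isometrically onto $C$. Pull back the triangulation of Lemma 2.4 by $\psi$. The resulting triangulations of the lattice cubes agree on common faces. Restricting to $[0,n]^d$ and scaling by $1/n$, we obtain a triangulation $\mathcal T_n$ of $C$ whose simplices have diameter at most $\sqrt d/n$.

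Each vertex lies in at most $2^d$ small cubes. Hence each $d$-simplex shares a vertex with at most

$$(d+1)\,2^d\,\frac{\pi^d\sqrt{(d+1)!}}{d+1}=\frac1{e\,c_d}\tag{6}$$

$d$-simplices, itself included.

Give each vertex $v$ of $\mathcal T_n$ an independent random label $y_v\in Y$ with law $\lambda_v$. For a $d$-simplex $\tau$ with vertices $v_0,\dots,v_d$, let $A_\tau$ be the event

$$\tau\cap\Gamma(y_{v_0},\dots,y_{v_d})\ne\emptyset.$$

For any choice of labels, the formulas

$$f\Big(\sum t_iv_i\Big)=g\Big(\sum t_i[y_{v_i}]\Big)$$

agree on common faces and define a continuous map $f:C\to K\subseteq C$. By Brouwer's theorem $f$ has a fixed point. Thus, for every choice of labels, at least one event $A_\tau$ occurs.

The event $A_\tau$ is mutually independent of the events whose simplices have no vertex in common with $\tau$. By (6) and Lemma 2.3, some $\tau_n\in\mathcal T_n$ must therefore satisfy $\mathbb P(A_{\tau_n})>c_d$. In particular, $\tau_n$ contains a point $x_n\in K$.

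Pass to a subsequence with $x_n\to x\in K$. All vertices of $\tau_n$ tend to $x$, so the joint law of their labels converges to $\lambda_x^{d+1}$. On $A_{\tau_n}$ the tuple $\mathbf y$ of these labels satisfies $\operatorname{dist}(x_n,\Gamma(\mathbf y))\le\sqrt d/n$. Lemma 2.1 gives the conclusion. ■

**Remark 3.1.** Take $Y=K$, the affine witness of the identity map, and a constant family of measures. Then, for every compactly supported Borel probability measure on $\mathbf R^d$, some point lies in the convex hull of $d+1$ independent samples with probability at least $c_d$.

Next take the uniform measure on a set $Y$ with $N$ elements. Tuples with a repeated entry have probability tending to zero as $N\to\infty$. So for every continuous map of the $d$-skeleton of $\Delta_{N-1}$ into $\mathbf R^d$, some point lies in the images of at least $(c_d-o(1))\binom N{d+1}$ faces of dimension $d$. These are the overlap statements mentioned in the Introduction.

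Now let $\mu$ be a finite measure on $Y$ and let $T,S:X\multimap Y$. Empty values are allowed. We write

$$B(x)=T(x)\setminus S(x).$$

If $T$ has open fibers and $S$ has closed fibers, then $B$ has open fibers.

**Definition 3.1.** Suppose that $B$ has measurable values. The *KKM defect* of a $d$-witness $(K,g)$ is

$$\delta(K,g)=\sup_{x\in K}\ \mu^{d+1}\Big\{\mathbf y\in T(x)^{d+1}:x\in\Gamma(\mathbf y)\setminus\bigcup_{i=0}^dS^-(y_i)\Big\}.$$

We denote by $\delta_d$ the infimum of the defects of all $d$-witnesses in $X$.

The set in braces equals $\{\mathbf y\in B(x)^{d+1}:x\in\Gamma(\mathbf y)\}$. If $\Gamma(\mathbf y)\subseteq\bigcup_iS^-(y_i)$ for all tuples outside a set of measure $\delta$, then $\delta(K,g)\le\delta$.

**Theorem 3.2.** *Let $X$ be a nonempty convex set in a topological vector space and let $\mu$ be a finite measure on $Y$. Assume that $B=T\setminus S$ has measurable values and open fibers. Then, for every $d\ge1$ and every $d$-witness $(K,g)$, there exists $\bar x\in K$ such that*

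$$\mu\big(T(\bar x)\setminus S(\bar x)\big)\le\Big(\frac{\delta(K,g)}{c_d}\Big)^{1/(d+1)}\le\pi\sqrt{2d+4}\ \delta(K,g)^{1/(d+1)}.\tag{7}$$

*Moreover, both inequalities in (2) hold.*

*Proof.* By Lemma 2.2, $\mu(B(\cdot))$ attains its minimum $\beta$ on $K$ at a point $\bar x$. We may assume $\beta>0$. Given $\varepsilon>0$, take the family $(\lambda_x)_{x\in K}$ supplied by that lemma. Theorem 3.1 gives $x\in K$ such that $A=\{\mathbf y:x\in\Gamma(\mathbf y)\}$ has $\lambda_x^{d+1}(A)\ge c_d$. By (4),

$$c_d\,\beta^{d+1}\le\mu^{d+1}\big(A\cap B(x)^{d+1}\big)+\varepsilon\le\delta(K,g)+\varepsilon.$$

Letting $\varepsilon\to0$ proves the first inequality in (7).

The arithmetic–geometric mean inequality gives $((d+1)!)^{1/(d+1)}\le(d+2)/2$. Since $e<2\pi$, it follows that

$$c_d^{-1/(d+1)}\le2\pi\sqrt{(d+2)/2}=\pi\sqrt{2d+4}.\tag{8}$$

This completes (7). Taking the infimum over witnesses gives the right inequality in (2).

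For $x\in X$, the constant witness with $K=\{x\}$ has defect $\mu(B(x))^{d+1}$. This gives the left inequality in (2). ■

The following example limits possible improvements of (7).

**Example 1.** Let $X=\Delta_d$ and $0<b<1$. Put

$$w_i(x)=\max\Big\{\frac1{d+1}-x_i,\,0\Big\}+\prod_{j=0}^dx_j,\qquad p_i(x)=\frac{w_i(x)}{\sum_jw_j(x)}.$$

The denominator is positive on $X$. Let $Y=\{0,\dots,d\}\times[0,1)$, with the product of counting measure and Lebesgue measure, and define

$$T(x)=\{(i,t):t<p_i(x)\},\qquad S(x)=\{(i,t):t\ge b\,p_i(x)\}.$$

Then $T$ has open fibers, $S$ has closed fibers, and $\mu(B(x))=b$ for all $x$. Consider the affine witness given by $s(i,t)=e_i$.

If $x$ is on the relative boundary of $X$, its largest coordinate $x_i$ is at least $1/d$, so $p_i(x)=0$. Hence no $\mathbf y\in B(x)^{d+1}$ has $x\in\Gamma(\mathbf y)$. If $x$ is in the relative interior, such a tuple must use every index once. Therefore

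$$\delta(X,g)\le b^{d+1}(d+1)!\,\sup_x\prod_ip_i(x)\le b^{d+1}\frac{(d+1)!}{(d+1)^{d+1}}.$$

Letting $b\to0$ shows that the exponent $1/(d+1)$ cannot be increased, whatever factor depending on $d$ is used. The example also shows that $\pi\sqrt{2d+4}$ cannot be replaced by a number smaller than $(d+1)/((d+1)!)^{1/(d+1)}$, which tends to $e$. We do not know whether an absolute constant suffices.

We turn to exact solutions. In the first two criteria, the witnesses may have positive defect.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2 the following hold.*

(a) *Let $m>0$ and suppose that $\mu(B(x))\ge m$ whenever $B(x)\neq\emptyset$. If $\delta_d<c_d\,m^{d+1}$, then $T(\bar x)\subseteq S(\bar x)$ for some $\bar x\in X$.*

(b) *Suppose that $X$ is compact and that $\mu(B(x))>0$ whenever $B(x)\ne\emptyset$. Then $T(\bar x)\subseteq S(\bar x)$ for some $\bar x\in X$ if and only if $\delta_d=0$.*

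*Proof.* In (a), inequality (7) gives a point with $\mu(B(\bar x))<m$, so $B(\bar x)$ is empty.

In (b), necessity follows from (2). Conversely, if $\delta_d=0$, use (2) to choose $x_n$ with $\mu(B(x_n))<2^{-n}$. Let $\bar x$ be a cluster point of this sequence. Since the fibers are open, each element of $B(\bar x)$ belongs to infinitely many $B(x_n)$. By the Borel–Cantelli lemma $\mu(B(\bar x))=0$, and hence $B(\bar x)=\emptyset$. ■

The case of zero defect gives a statement with no measure and no bound on the dimension.

**Theorem 3.3.** *Let $X$ be a nonempty convex set in a topological vector space, let $Y$ be a nonempty set, and let $T,S:X\multimap Y$. Assume that:*

(i) *$T\setminus S$ has open fibers;*

(ii) *$\{x\in X:T(x)\cap Y_0\subseteq S(x)\}$ is compact for some finite $Y_0\subseteq Y$;*

(iii) *for every finite set $\{y_0,\dots,y_n\}\subseteq Y$ there are $x_0,\dots,x_n\in X$ such that (1) holds for those nonempty $I$ with $\bigcap_{i\in I}T^-(y_i)\ne\emptyset$.*

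*Then $T(\bar x)\subseteq S(\bar x)$ for some $\bar x\in X$.*

*Proof.* Fix $A=\{y_0,\dots,y_n\}\subseteq Y$ and choose $x_0,\dots,x_n$ by (iii). Declare all subsets of $Y$ measurable and let $\mu$ count the points of $A$. Take $d=n+1$ and $K=\operatorname{co}\{x_0,\dots,x_n\}$. Put $s(y_i)=x_i$, and $s(y)=x_0$ for $y\notin A$.

By (iii), the affine witness of $s$ has defect zero. Theorem 3.2 gives a point $x$ with $B(x)\cap A=\emptyset$. Thus the closed sets $X\setminus B^-(y)$, $y\in Y$, have the finite intersection property. By (ii), some finite intersection of them is compact, so they have a common point $\bar x$. ■

**Remark 3.2.** Theorem A is contained in Theorem 3.3. Conditions (i) and (iii) are immediate. For $Y_0=\{y'\}$, the set in (ii) is $(X\setminus T^-(y'))\cup S^-(y')$, a closed subset of the compact set $(X\setminus T^-(y'))\cup E$.

This also shows that $S^-(y')$ is compact under the hypotheses of Theorem A. The generalized KKM theorem ([19]; see [2, Lemma 2.1]) then gives a point with $S(\bar x)=Y$. So Theorem A applies only when one point satisfies all the constraints, including those outside $T(\bar x)$. Condition (iii), which is in the spirit of [5], removes this restriction.

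**Example 2.** Let $X=[0,1]$ and $Y=\{0,1,2\}$. Define $T$ and $S$ by their fibers:

$$T^-(0)=[0,\tfrac12),\quad T^-(1)=X,\quad T^-(2)=(\tfrac12,1],$$

$$S^-(0)=\{1\},\quad S^-(1)=X,\quad S^-(2)=\{0\}.$$

Theorem 3.3 applies with $x_0=1$, $x_1=\frac12$, $x_2=0$, and $\bar x=\frac12$ is the only solution. Theorem A does not apply, because $S^-(0)\cap S^-(2)=\emptyset$.

To return to variational relations, put

$$S_a(x)=\{y:R(x,y,z)\text{ for all }z\in P(x)\},\qquad S_b(x)=\{y:R(x,y,z)\text{ for some }z\in P(x)\}.$$

**Theorem 3.4.** *Let $j\in\{a,b\}$. Assume that $T$ has open fibers and $S_j$ has closed fibers.*

(a) *Suppose that the sets $T(x)\setminus S_j(x)$ are measurable for a finite measure $\mu$, and let $(K,g)$ be a $d$-witness of defect $\delta$ for $(T,S_j)$. Then some $\bar x\in K$ meets the requirement of (VRP $1_j$) for all $y\in T(\bar x)$ outside a set of measure at most $\pi\sqrt{2d+4}\,\delta^{1/(d+1)}$.*

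(b) *If $(T,S_j)$ satisfies conditions (ii) and (iii) of Theorem 3.3, then (VRP $1_j$) has a solution.*

*Proof.* The requirement of (VRP $1_j$) at $(x,y)$ is exactly $y\in S_j(x)$. Apply Theorems 3.2 and 3.3. ■

Part (b) contains [2, Theorem 3.2], by the argument of Remark 3.2.

## 4. Approximate and Exact Solutions of Problem (VRP 2)

Here the same $\bar z$ must work for all the constraints that are to be satisfied. We obtain the same estimate as before, with no dependence on the dimension of $Z$. The proof uses Cellina's approximation theorem.

**Lemma 4.1** ([20]). *Let $K$ be a compact metric space and $Z$ a Banach space. Let $P:K\multimap Z$ be upper semicontinuous with nonempty compact convex values. For every $r>0$ there is a continuous map $K\to Z$ whose graph lies in the $r$-neighborhood of the graph of $P$.*

Put $B(x,z)=\{y\in T(x):R(x,y,z)\text{ fails}\}$.

**Theorem 4.1.** *Let $X$ be a nonempty convex set in a topological vector space, $Z$ a Banach space and $\mu$ a finite measure on $Y$. Assume that:*

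(i) *$T$ has open fibers;*

(ii) *$P$ is upper semicontinuous with nonempty compact convex values;*

(iii) *$\{(x,z):R(x,y,z)\text{ holds}\}$ is closed for every $y\in Y$;*

(iv) *the sets $B(x,z)$ are measurable.*

*Let $(K,g)$ be a $d$-witness and put*

$$\delta=\sup_{x\in K,\ z\in P(x)}\mu^{d+1}\{\mathbf y\in B(x,z)^{d+1}:x\in\Gamma(\mathbf y)\}.$$

*Then there exist $\bar x\in K$ and $\bar z\in P(\bar x)$ such that $R(\bar x,y,\bar z)$ holds for all $y\in T(\bar x)$ outside a set of measure at most $\pi\sqrt{2d+4}\,\delta^{1/(d+1)}$.*

*Proof.* By (ii), the graph $M$ of $P|_K$ is a compact metric space. By (i) and (iii), $B:M\multimap Y$ has open fibers. Let $\beta$ be the minimum of $\mu(B(\cdot))$ on $M$, attained at $(\bar x,\bar z)$. We may assume $\beta>0$.

Fix $\varepsilon>0$ and take $\varphi:M\to\Delta_k$ and $\nu_0,\dots,\nu_k$ from Lemma 2.2. By Tietze's theorem and a retraction onto $\Delta_k$, extend $\varphi$ continuously to $K\times Z$. Then

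$$\lambda_{(x,z)}=\sum_j\varphi_j(x,z)\nu_j$$

is a continuous family on $K\times Z$, and it satisfies (4) on $M$.

Lemma 4.1 gives continuous maps $f_n:K\to Z$ whose graphs lie within $1/n$ of $M$. Applying Theorem 3.1 to $x\mapsto\lambda_{(x,f_n(x))}$, we find $x_n\in K$ with

$$\lambda_{(x_n,f_n(x_n))}^{d+1}\{\mathbf y:x_n\in\Gamma(\mathbf y)\}\ge c_d.$$

Since $M$ is compact, a subsequence of $(x_n,f_n(x_n))$ converges to some $(x,z)\in M$. By Lemma 2.1,

$$\lambda_{(x,z)}^{d+1}\{\mathbf y:x\in\Gamma(\mathbf y)\}\ge c_d.$$

Now (4) gives $c_d\,\beta^{d+1}\le\delta+\varepsilon$. Let $\varepsilon\to0$ and use (8). ■

**Remark 4.1.** The proofs of [2, Theorems 4.1 and 4.2] use Theorem A only to produce a solution of (VRP $1_b$). They then pass to (VRP 2) through the convexity and closedness assumptions at that point. Both theorems therefore remain valid when their two coercivity assumptions and their generalized KKM assumption are replaced by conditions (ii) and (iii) of Theorem 3.3 for $(T,S_b)$.

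**Remark 4.2.** The passage from (VRP $1_b$) to (VRP 2) does not extend to approximate solutions. This is why the defect in Theorem 4.1 is computed for each $z$ separately.

Let $X$ be a single point, let $T(x)=P(x)=[-1,1]$, and let $\mu$ be Lebesgue measure on $Y=[-1,1]$. For $0<\varepsilon<1$, let $R(x,y,z)$ mean $yz\ge\varepsilon$. This relation is closed and convex in $z$, and its complement is convex in $y$. The requirement of (VRP $1_b$) fails only on a set of measure $2\varepsilon$. Yet every single $z$ fails on a set of measure at least $1$.
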